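\documentclass[11pt,leqno]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\Z}{\mathbb Z}\newcommand{\R}{\mathbb R}\newcommand{\T}{\mathbb T}
\newcommand{\E}{\mathbb E}\newcommand{\CC}{\mathsf C}
\newcommand{\rk}{\operatorname{rk}}\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\stmt}[2]{\par\medskip\noindent\textbf{#1}\quad{\itshape #2}\par\medskip}
\newtheorem{lemma}{Lemma}

\title{The constant $e$ in the theorem of Cand\`es, Romberg and Tao}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\subsection*{Introduction, the CRT theorem and programme}

A signal is a complex function $x$ on $G=\Z_N$. Suppose that its Fourier
transform is known only on a set $\Omega\subset\hat G$. The usual way to get
$x$ back is to extend these data to a function of least norm in the Wiener
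algebra $A(\hat G)$, where $\|\hat x\|_A=\|x\|_1$. Success means that

\stmt{(i)}{$\hat x$ is the only extension of $\hat x|_\Omega$ of least norm in $A(\hat G)$.}

\noindent Write $z_S=z1_S$. Property (i) holds for every $x$ carried by $S$ if and only if

\stmt{(ii)}{$\|z_S\|_1<\|z_{G\setminus S}\|_1$ whenever $z\ne0$ and $\hat z|_\Omega=0$.}

\noindent One direction is the triangle inequality. For the other, compare
$x=z_S$ with $-z_{G\setminus S}$. Throughout, $\Omega$ is chosen uniformly
among the sets of $m\le N$ frequencies. The starting point is the theorem of
Cand\`es, Romberg and Tao \cite{CRT}, in the form quoted in \cite{K}.

\stmt{Theorem CRT.}{Let $x$ be a given signal carried by $s$ points. If
$m>22(\delta+1)s\log N$, then (i) holds with probability $1-O(N^{-\delta})$.}

How many frequencies are needed if the same $\Omega$ has to serve for many
signals? Kahane \cite{K} gave two answers, for fixed $s$, $C>1$ and
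$N\to\infty$. All signals on \emph{one} given support are recovered when
$m=(3s+2)C\log N$, with any exponent $\delta<(C-1)^2/4C$; he notes that $3$ can
be lowered to $2.623$. All signals on \emph{all} supports of $s$ points are
recovered when $m=4C(s^2+1)\log N$, with any $\delta<C-1$. Restricted
isometries give a better dependence on $s$ in the second problem
\cite{CT,RV,HR}. The best bound of this kind that we can cite is that of
Burstein, Iosevich and Krause \cite{BIK}:
$m\ge C_\delta\,s\log(2s)\log(2eN/s)$, with an unspecified constant.

For Gaussian measurements there is a precise benchmark, the strong threshold of
Donoho and Tanner \cite{DT}. As $n/N\to0$, a number $n\sim2es\log(N/n)$ of real
measurements suffices for all real signals with $s$ nonzero entries. For very
sparse signals this suggests $es\log N$ complex measurements. For Fourier
samples, Chen et al.\ \cite{Ch} prove agreement with the Gaussian threshold for
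one random signal, when $s$ and $m$ are proportional to $N$. That result does
not allow the support to depend on $\Omega$.

We show that $es\log N$ is the exact threshold for simultaneous recovery on all
supports whose additive energy
\[
E(S)=\#\{(t_1,t_2,t_3,t_4)\in S^4:\ t_1+t_2=t_3+t_4\}
\]
is not of the largest possible order $s^3$.

\stmt{Theorem.}{For $0<\varepsilon<1$ there are $\eta,A,s_0>0$, depending only
on $\varepsilon$, with the following properties.
\begin{itemize}
\item[\rm(a)] Let $C\ge1$ and $m\ge(e+\varepsilon)Cs\log N$. With probability at least
\[
1-\exp\big(As^2\log^2(2s)\big)\,N^{1-C},
\]
property (i) holds simultaneously for all signals carried by any set $S$ with
$|S|\le s$ and $E(S)\le\eta s^3$.
\item[\rm(b)] Fix $s\ge s_0$ and let $m\le(e-\varepsilon)s\log N$. With
probability tending to $1$ as $N\to\infty$, property (i) fails for some signal
carried by a set of $s$ points with the least possible energy, $2s^2-s$.
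\item[\rm(c)] With $55$ in place of $e+\varepsilon$, statement (a) holds with
no condition on $E(S)$.
\end{itemize}}

There is no arithmetic condition on $N$. By the Balog--Szemer\'edi--Gowers and
Freiman--Green--Ruzsa theorems (see \cite{TV}), a support excluded from (a) has
a positive proportion of its points in a coset progression of bounded rank and
size $O(s)$. So above the Gaussian threshold, only additive structure of this
kind can defeat the method. Part (c) is a by-product of the first step of the
proof.

Two limitations should be stated. The bound in (a) and (c) gives
$1-O(N^{-\delta})$, for every $\delta<C-1$, when $s$ is fixed and more generally
when $s\le(\log N)^{1/3}$. It says nothing when $s$ is a power of $N$, a range
covered by \cite{BIK}. Also, for unrestricted supports we only place the
constant between $e$ and $55$.

Kahane's deterministic condition is a uniform bound on the idempotent with
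spectrum $\Omega$. We replace it by a condition (iii), which bounds the entropy
of a measure along each subgroup by the rank of that subgroup. Such a criterion
governs local properties of random linear codes in the work of Mosheiff, Resch,
Ron-Zewi, Silas and Wootters \cite{MR}. From (iii) we derive two deterministic
variants: W1, with a rough constant, and W2, with the constant $e$. The second
rests on a Gaussian comparison. Passing to a random $\Omega$ gives W3 and
W$'$3, which are (a) and (c). The converse W4 is (b).

\subsection*{Deterministic statements, variant W1}

Let $\Gamma$ be a finitely generated abelian group. Each $t\in\Gamma$ defines a
character $\chi_t$ of $\hat\Gamma$. For finitely supported $z$ put
$\hat z=\sum z(t)\chi_t$; sign and normalization have no effect on (ii). The
symbol $\int$ denotes the Haar mean. For a probability measure $\nu$, let
$\|\cdot\|_\nu$ be the norm of $L^2(\nu)$, and let $H(\nu)\ge0$ be the entropy
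relative to Haar measure. We use the variational formula
\begin{equation}\label{gibbs}
H(\nu)=\sup\Big\{\nu(P)-\log\int e^P:\ P\text{ real and continuous}\Big\}.
\end{equation}
For $X\ge0$, take $P=-\lambda X$, use $e^{-x}\le1-x+x^2/2$, and optimize in
$\lambda>0$. This gives
\begin{equation}\label{lower}
\nu(X)\ge\int X-\Big(2H(\nu)\int X^2\Big)^{1/2}.
\end{equation}
Let $\mu$ be a probability measure on $\hat\Gamma$. For a subgroup
$\Lambda\subset\Gamma$, let $H_\mu(\Lambda)$ be the entropy of the image of
$\mu$ in $\hat\Lambda$. Our condition, with a parameter $\kappa>0$, is

\stmt{(iii)}{$H_\mu(\Lambda)\le\kappa\max(1,\rk\Lambda)$ for every subgroup $\Lambda\subset\Gamma$.}

\noindent Later $\mu$ will be a smoothed version of the sampling measure, and
$\kappa$ will play the part of $C(\log N)/m$.

\medskip\noindent\emph{Balanced weights.}
Let $I\subset\Z^d\setminus\{0\}$ be finite. Call positive weights
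$(c_v)_{v\in I}$ \emph{balanced} if their sum is $d$ and each subspace of
dimension $j$ carries weight at most $j$. Consider on $\T^d$ a polynomial
\[
D=\sum_{v\in I}y_v\chi_v,\qquad \sigma^2=\sum|y_v|^2,\qquad
\beta\ge\sum|y_v|^2/c_v .
\]
By Edmonds's description of the base polytope \cite{E}, balanced weights are
convex combinations $c=\sum\pi_B1_B$ of indicators of bases $B\subset I$ of
$\R^d$. The characters in a basis are independent and uniform on the circle.
Since $D=\sum_B\pi_B\sum_{v\in B}(y_v/c_v)\chi_v$, H\"older's inequality gives
$\int\exp\re(\lambda D)\le\exp(|\lambda|^2\beta/4)$ for complex $\lambda$. By
\eqref{gibbs},
\begin{equation}\label{mean}
|\nu(D)|^2\le\beta H(\nu).
\end{equation}

For each $\delta>0$ there is a Euclidean structure on $\R^d$, depending only on
the weights, in which the directions $u_v=v/|v|$ satisfy
\begin{equation}\label{iso}
\sum_vc_v\ip{u_v}{u}^2\le1+\delta\qquad(|u|=1).
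\end{equation}
This is the radial isotropic position of Barthe \cite{Ba} and Forster \cite{F};
we recall the proof. Put $Q(x)=\sum e^{x_v}vv^{T}$. The Cauchy--Binet formula
gives $\log\det Q(x)\ge\max_B\sum_{v\in B}x_v\ge\sum c_vx_v$. So the smooth
function $\log\det Q(x)-\sum c_vx_v$ is bounded below, and its gradient is
arbitrarily small at suitable points $x$. For the norm $|v|^2=v^TQ(x)^{-1}v$,
the numbers $c'_v=e^{x_v}|v|^2$ satisfy $\sum c'_v\ip{u_v}{u}^2=1$, and $c'-c$
is that gradient. This proves \eqref{iso}. From
$2|y_vy_{v'}|\le|y_v|^2c_{v'}/c_v+|y_{v'}|^2c_v/c_{v'}$ we then get
\begin{equation}\label{schur}
\sum_{v,v'}|y_vy_{v'}|\ip{u_v}{u_{v'}}^2\le(1+\delta)\beta .
\end{equation}

A short linear relation forces two of its directions to be correlated. Dvir,
Saraf and Wigderson \cite{DSW} combine this remark with Barthe's position. Here
it gives, for any coefficients and any Euclidean structure,
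\begin{equation}\label{four}
\int|D|^4\le5\sigma^2\sum_{v,v'}|y_vy_{v'}|\ip{u_v}{u_{v'}}^2 .
\end{equation}
Indeed, let $v_1+v_2=v_3+v_4$ and $p_i=|v_i|^2/\sum_j|v_j|^2$. For the four
pairs $i\le2<j$, put $k_{ij}=4$ and let $x_{ij}$ be the positive part of
$\ip{u_{v_i}}{u_{v_j}}$. For the other two pairs, put $k_{ij}=2$ and take the
negative part. Expanding $|v_1+v_2-v_3-v_4|^2=0$ gives
$1\le2\sum_{i<j}\sqrt{p_ip_j}\,x_{ij}$. With $p=p_1+p_2$ we have
$\sum_{i<j}k_{ij}p_ip_j\le\frac12+3p(1-p)\le\frac54$. By Cauchy--Schwarz,
$1\le5\sum_{i<j}x_{ij}^2/k_{ij}$. Insert this factor in
$\int|D|^4\le\sum|y_{v_1}y_{v_2}y_{v_3}y_{v_4}|$. When two of the $v_i$ are
fixed, the other two contribute at most $\sigma^2$. This proves \eqref{four}.

Letting $\delta\to0$ in \eqref{schur}, we obtain $\int|D|^4\le5\beta\sigma^2$
for balanced weights. (See \cite{MSZ} for related work on energy and Freiman's
dimension lemma.)

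\medskip\noindent\emph{Decomposition into balanced blocks.}
Assume (iii). Let $z$ have finite support $T\subset\Gamma$, and give each
$t\in T$ a weight $w_t>0$. We may assume that no point of $T$ has finite order.
To arrange this, replace $\Gamma$ by $\Gamma\oplus\Z$, $T$ by $T\times\{1\}$,
and $\mu$ by its product with Haar measure. This changes neither $|\hat z|$ nor
additive energies. It preserves (iii), because the new entropy of $\Lambda$ is
the old entropy of $\Lambda\cap\Gamma$.

We use the Harder--Narasimhan filtration, known for matroids as the principal
partition. Call $\Lambda$ saturated if $\Gamma/\Lambda$ is torsion-free. Let
$\Lambda_0$ be the torsion subgroup. As long as $T\not\subset\Lambda_{b-1}$,
choose a saturated $\Lambda_b\supsetneq\Lambda_{b-1}$ that maximizes
$n_b=W_b/d_b$, where
\[
T_b=T\cap(\Lambda_b\setminus\Lambda_{b-1}),\qquad W_b=\sum_{t\in T_b}w_t,\qquad
d_b=\rk\Lambda_b-\rk\Lambda_{b-1}.
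\]
Maximality gives $n_1\ge n_2\ge\dots>0$. Put $W=\sum W_b$ and
$\Delta_b=H_\mu(\Lambda_b)-H_\mu(\Lambda_{b-1})$. Monotonicity, Abel summation
and (iii) give
\begin{equation}\label{abel}
n_b\rk\Lambda_b\le W,\qquad\sum_bn_b\Delta_b\le\kappa\sum_bn_bd_b=\kappa W .
\end{equation}
Let $z_b=z_{T_b}$ and $\beta_b=\sum_{t\in T_b}|z(t)|^2/w_t$. Split
$\Lambda_b=\Lambda_{b-1}\oplus\Z^{d_b}$. Write its points as $t=(t',v(t))$ and
the points of its dual as $(\varphi,\theta)$. By maximality the weights
$c_v=n_b^{-1}\sum_{t\in T_b,\,v(t)=v}w_t$ are balanced. For fixed $\varphi$,
\begin{equation}\label{fibre}
\hat z_b(\varphi,\cdot)=\sqrt{n_b}\,D,\qquad
y_v=n_b^{-1/2}\sum_{v(t)=v}z_b(t)\chi_{t'}(\varphi),
\end{equation}
and Cauchy--Schwarz allows the choice $\beta=\beta_b$. The Haar mean of
$n_b\sigma^2$ over $\varphi$ is $\|z_b\|_2^2$. Let $\mu_\varphi$ be the
conditional law of $\theta$ under $\mu$. By the chain rule, the $\mu$-mean of
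$H(\mu_\varphi)$ is $\Delta_b$.

As a first application take $\|z\|_1=1$ and $w_t=|z(t)|$, so that
$\sum\beta_b=W=1$. Then $\int|\hat z_b|^4\le5n_b\beta_b\|z_b\|_2^2$. By
\eqref{lower} on $\hat\Lambda_b$ and by \eqref{abel},
\[
\sum_b\|\hat z_b\|_\mu^2\ge\sum_b\Big(\|z_b\|_2^2-\sqrt{10\kappa\beta_b}\,\|z_b\|_2\Big)
\ge\|z\|_2^2-\sqrt{10\kappa}\,\|z\|_2 .
\]
Let $f_b(\varphi)=\mu_\varphi(\hat z_b)$. By \eqref{mean},
$\|f_b\|_\mu^2\le\beta_bn_b\Delta_b$, and so $\sum\|f_b\|_\mu\le\sqrt\kappa$.
The functions $\hat z_b-f_b$ are martingale differences under $\mu$. Therefore
\[
\sum_b\|\hat z_b\|_\mu^2=\Big\|\hat z-\sum_bf_b\Big\|_\mu^2+\sum_b\|f_b\|_\mu^2
\le(\|\hat z\|_\mu+\sqrt\kappa)^2+\kappa .
\]
Comparing the two estimates and solving for $\|z\|_2$ gives the first variant.

\stmt{W1}{Under (iii), every finitely supported $z$ satisfies
\[
\|z\|_2\le\|\hat z\|_\mu+c_0\sqrt\kappa\,\|z\|_1,\qquad
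c_0=\sqrt{5/2}+\sqrt{9/2},\quad c_0^2=7+3\sqrt5<55/4 .
\]}

\subsection*{Short relations and a Gaussian comparison}

To reach the constant $e$, we show that a block with small $n_b$ behaves like a
mixture of Gaussian variables. The errors have to be small compared with
$\sigma^2$, which may itself be very small. Assume $\sigma>0$ and
\begin{equation}\label{spread}
\sum_v|y_v|\ip{u_v}{u}^2\le K\rho\quad(|u|=1),\qquad\sum_v|y_v|\le K/\rho .
\end{equation}
In this section $K$ is fixed and $\rho\to0$. All estimates are uniform in $d$,
$I$, $y$ and the Euclidean structure.

Put $J=I\cup(-I)$ and $a_v=|y_v|+|y_{-v}|$, with $y=0$ off $I$. The \emph{mass}
of a set of tuples $(v_1,\dots,v_k)\in J^k$ is the sum of the products
$a_{v_1}\cdots a_{v_k}$. A \emph{relation} is a tuple with sum zero. Two
nonzero vectors are \emph{$\gamma$-linked} if the cosine of their angle has
modulus at least $\gamma$. For $0<\vartheta\le1/2$, a pair is \emph{closed} if
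$|v+v'|\le\vartheta\max(|v|,|v'|)$. This implies $|u_v+u_{v'}|\le2\vartheta$.

\begin{lemma}\label{pairs}
Fix $k\ge3$ and $\vartheta$, and put $\gamma=\vartheta^2/8k$. The relations of
length $k$ have mass $O(\sigma^2)$, with a constant depending only on $k$ and
$K$. Outside a set of mass $o(\sigma^2)$, each of them splits into closed
pairs, with no $\gamma$-link between different pairs.
\end{lemma}

\begin{proof}
For any fixed linking threshold, \eqref{spread} has three consequences. The
vectors linked to a given $x\ne0$ have mass $O(\rho)$. The linked pairs have
mass $O(1)$. The triples in which one entry is linked to both others have mass
$O(\rho)$.

We first prove $\|a^{*j}\|_\infty=O(\sigma^2)$ for each $j\ge2$. For $j=2$ this
is Cauchy--Schwarz. Let $j\ge3$ and $v_1+\dots+v_j=x$, with $v_1$ the longest
entry. Take the scalar product with $v_1$ and use $|x|\le j|v_1|$. It follows
that $v_1$ is $(1/2j)$-linked to $x$ or to another entry. The first case has
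mass $O(\rho)\|a^{*(j-1)}\|_\infty$. The second has mass
$O(\|a^{*(j-2)}\|_\infty)$, which suffices by induction if $j\ge4$. If $j=3$,
let $f(x)$ be the mass of the linked pairs with sum $x$. Then $\|f\|_1=O(1)$
and $\|f\|_\infty=O(\sigma^2)$, so
$\|f*a\|_\infty\le\|f\|_2\|a\|_2=O(\sigma^2)$. This proves the first assertion.
It also gives $\|a^{*j}\|_2=O(\sigma)$ for all $j\ge1$.

The same interpolation between $\ell^1$ and $\ell^\infty$ yields the following
rule.
\begin{itemize}
\item[$(*)$] If $2\le j<k$, the relations whose entries in $j$ given places
belong to a set of mass $O(\rho)$ have mass $O(\rho^{1/2}\sigma^2)$.
\end{itemize}
Consider the relations in which some entry is $\gamma$-linked to two others.
For $k\ge4$ they are negligible by $(*)$. For $k=3$, suppose $v_1$ is linked to
$v_2$ and $v_3$, and use $2a_{v_2}a_{v_3}\le a_{v_2}^2+a_{v_3}^2$. Given $v_2$,
the possible $v_1$ have mass $O(\rho)$ and each determines $v_3$. The same
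holds with $v_2,v_3$ exchanged, so the mass is $O(\rho\sigma^2)$.

In the remaining relations, the components of the graph of $\gamma$-links are
single entries and pairs. Call a component open if it is not a closed pair, and
suppose that there is one. For the sums of two distinct open components, the
cosine of the angle has modulus at most $4\gamma/\vartheta^2=1/2k$. Let $x'$ be
the longest of these sums. Let $x$ be the total of the closed pairs, so that
$-x$ is the total of the open components. Then $|\ip{x'}{x}|\ge|x'|^2/2$ and
$|x|\le k|x'|$. Hence $x\ne0$, and there are $h\ge1$ closed pairs. Moreover,
some entry $v$ of the component with sum $x'$ satisfies
\[
|\ip vx|\ge|x'|^2/4\ge\vartheta|v||x|/4k .
\]
The tuples made of $h$ closed pairs and such a $v$ have mass $O(\rho)$. So
$(*)$ applies, unless $k=2h+1$.

In that last case the mass is $O(\int P^h\hat a)$, where
\[
P=\sum_{v,v'\in J}a_va_{v'}\ip{u_v}{u_{v'}}^2\chi_{v+v'}
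=\Big\|\sum_{v\in J}a_v\chi_v\,u_v\otimes u_v\Big\|_{HS}^2\ge0 .
\]
We have $\|P\|_A=O(1)$ and $\int P=O(\sigma^2)$, hence
$\|P^h\|_{4/3}=O(\sigma^{3/2})$. The entries $a_v\le\rho^{1/2}\sigma^2$
contribute $O(\rho^{1/2}\sigma^2)$ to $\int P^h\hat a$. The other entries form
a function $a'$ with $\|a'\|_1\le4\rho^{-1/2}$. By \eqref{four} and
\eqref{spread}, $\int|\hat a'|^4=O(\rho^{1/2}\sigma^2)$. By H\"older's
inequality they contribute $O(\rho^{1/8}\sigma^2)$.
\end{proof}

From now on the weights are balanced, \eqref{iso} holds with a fixed
$\delta\le1/10$, and $0<\beta\le40$. Fix an integer $q\ge1$. With independent
standard Gaussian vectors $g_j$, define a random function on the unit sphere by
\[
\xi(u)=\ip{g_1}{u}\ip{g_2}{u}\prod_{j=3}^{q+2}\sqrt2\,1_{\ip{g_j}{u}>0}.
\]
If $x=\ip u{u'}$, then
\begin{equation}\label{field}
\begin{gathered}
\E\,\xi(u)\xi(u')=\psi(x):=x^2\big(1-\tfrac1\pi\arccos x\big)^q,\\
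\E|\xi(u)\xi(u')|\le\big(1-\tfrac1\pi\arccos x\big)^q\le(2/3)^q+4x^2 .
\end{gathered}
\end{equation}
Note that $\psi(0)=0$, $\psi(1)=1$ and $\psi(x)+\psi(-x)\le x^2$.

Write the real and imaginary parts of $D$ as $D_i=\sum_{v\in J}y^i_v\chi_v$,
$i=1,2$. Define a real symmetric $2\times2$ matrix function on $\T^d$ by
\[
\CC_{ij}=\sum_{v,v'\in J}y^i_vy^j_{v'}\,\psi(-\ip{u_v}{u_{v'}})\,\chi_{v+v'} .
\]
For a unit vector $r\in\R^2$, the numbers $y'_v=r_1y^1_v+r_2y^2_v$ satisfy
$y'_{-v}=\overline{y'_v}$ and $|y'_v|\le a_v/2$. Thus
$r^T\CC r=\E|\sum_Jy'_v\xi(u_v)\chi_v|^2$, and this is at most
$\frac14\sum_{J\times J}a_va_{v'}\psi(\ip{u_v}{u_{v'}})$. Using \eqref{schur},
and expanding the trace, we get
\begin{equation}\label{cov}
0\le\CC\le\tfrac12(1+\delta)\beta\,\mathrm{Id},\qquad
V:=\tr\CC=\E\Big|\sum_{v\in I}y_v\xi(u_v)\chi_v\Big|^2,\qquad\int V=\sigma^2 .
\end{equation}
Under Haar measure consider the random vectors $X=(D,\CC)$ and
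$X'=(\CC^{1/2}g,\CC)$, where $g$ is an independent standard Gaussian vector in
$\R^2=\mathbb C$.

\begin{lemma}\label{clt}
$\E\Phi(X)-\E\Phi(X')=o(\sigma^2)$, uniformly over functions $\Phi$ whose
derivatives of order at most three have a fixed bound on
$\R^2\times\{0\le\CC\le22\,\mathrm{Id}\}$.
\end{lemma}

\begin{proof}
Take first a monomial with $l$ factors $D_i$ and $h$ factors $\CC_{ij}$. Its
mean is a sum over the relations of length $k=l+2h$. Each term is a product of
$k$ coefficients $y^i_v$ and a multiplier. The multiplier is the product of
$\psi(-\ip{u_v}{u_{v'}})$ over $h$ prescribed pairs of places. By Wick's
formula, the mean for $X'$ is the same sum with an extra factor in the
multiplier, namely $\sum\prod\psi(-\ip{u_v}{u_{v'}})$, summed over the pairings
of the other $l$ places.

For $k\le2$ the two means are equal. For $k\ge3$, take a relation that splits
as in Lemma~\ref{pairs}. When $\vartheta$ is small, the factor $\psi$ is
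uniformly close to $1$ on its closed pairs and to $0$ on all other pairs. So
both multipliers are close to $1$ if the prescribed pairs are all closed, and
both are close to $0$ otherwise. Letting $\rho\to0$ and then $\vartheta\to0$,
we see that the means differ by $o(\sigma^2)$.

Now argue along any sequence with $\rho\to0$. For a linear form $\lambda$,
multiply the laws of $X$ and $X'$ by $\lambda^2/\sigma^2$. This gives two
positive measures whose moments differ by $o(1)$. The second has bounded
exponential moments, because $\CC$ is bounded,
$\lambda(X')^2=O(V(1+|g|^2))$ and $\int V=\sigma^2$. By the method of moments,
along a subsequence both measures converge weakly to the same limit. By
Taylor's formula and polarization, $\Phi$ is an affine function plus a finite
sum of terms $\lambda^2\Phi_\lambda$. Here the forms $\lambda$ are fixed, and
the $\Phi_\lambda$ are uniformly bounded and Lipschitz. The lemma follows.
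\end{proof}

\begin{lemma}\label{step}
Let $\delta\le p\le50$, $p'=p+(1+2\delta)\beta$ and $\ell=\log(p'/p)/(p'-p)$.
If $\rho$ is small enough in terms of $\delta,K,q$, then for every
$F\in\mathbb C$ and every probability measure $\nu$ on $\T^d$,
\[
\frac{\nu(|F+D|^2)}p+(1+\delta)H(\nu)\ge\frac{|F|^2}{p'}+(1-\delta)\ell\,\nu(V).
\]
\end{lemma}

\begin{proof}
We have $p'\le100$, $1/100\le\ell\le1/\delta$ and $V\le2\beta$. By Jensen's
inequality and \eqref{mean}, the left side is at least
\[
\frac{|F+\nu(D)|^2}p+\frac{|\nu(D)|^2}\beta\ge\frac{|F|^2}{p+\beta}
\ge\frac{|F|^2}{p'}+\frac{2\delta\beta|F|^2}{10^4}.
\]
This settles the case $|F|\ge100/\delta$. Otherwise Lemma~\ref{clt} applies to
\[
\Phi(x,\CC)=\exp\big(-|F+x|^2/p+|F|^2/p'+\ell\tr\CC\big).
\]
The eigenvalues $\lambda_i$ of $\CC$ satisfy $0\le2\lambda_i\le p'-p$. In an
eigenbasis,
\[
\E_g\,e^{-|F+\CC^{1/2}g|^2/p}
=\prod_{i=1,2}(1+2\lambda_i/p)^{-1/2}e^{-F_i^2/(p+2\lambda_i)}
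\le e^{-\ell\tr\CC-|F|^2/p'},
\]
by concavity of the logarithm. Hence $\E\Phi(X')\le1$, and so
$\E\Phi(X)\le1+o(\sigma^2)$. By \eqref{gibbs},
\[
\nu(|F+D|^2)/p+H(\nu)+o(\sigma^2)\ge|F|^2/p'+\ell\,\nu(V).
\]
Finally, \eqref{lower} and $\int V^2\le2\beta\sigma^2$ give
$\sigma^2\le2\nu(V)+4\beta H(\nu)$. This absorbs the error term.
\end{proof}

\subsection*{The constant $e$, variant W2}

Assume (iii) with $\kappa=1/((e+\varepsilon)s)$. Let $S\subset\Gamma$, and let
$z$ be finitely supported, with
\begin{equation}\label{cone}
|S|\le s,\qquad\|z_S\|_1=1\ge\|z_{\Gamma\setminus S}\|_1,
\end{equation}
and $E(S)\le\eta s^3$. We want a lower bound for $s\|\hat z\|_\mu^2$, so we may
assume that this quantity is at most $1$. The constants
$\delta,L,q,n_*,\gamma,\eta$ below are chosen in this order and depend only on
$\varepsilon$.

By W1, $s\|z\|_2^2\le36$. Put $L=36/\delta$. The points where $|z(t)|>L/s$
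carry $\ell^1$ mass at most $\delta$. Remove them from $S$, together with the
zeros of $z$. The energy does not increase, and now
\[
(1-\delta)^2\le\alpha:=s\|z_S\|_2^2\le36,\qquad
\|z_{\Gamma\setminus S}\|_1\le1+\delta .
\]
Decompose $z$ into blocks, using the weights
\[
w_t=1/s\quad(t\in S),\qquad w_t=(e-1)|z(t)|\quad(t\notin S).
\]
Then $|z(t)|\le Lw_t$, $W\le e+2\delta\le3$, and
$\sum\beta_b=\alpha+\|z_{\Gamma\setminus S}\|_1/(e-1)\le37$. Put
\[
\alpha_b=s\|z_{S\cap T_b}\|_2^2\le\beta_b,\qquad F_b=\sum_{j\le b}\hat z_j,\qquad
p_b=\delta+(1+2\delta)\sum_{j>b}\beta_j\le50 .
\]
Let $\ell_b$ be the mean of $1/p$ on $[p_b,p_{b-1}]$.

\medskip\noindent\emph{Blocks with $n_b\le n_*$.}
Choose the Euclidean structure \eqref{iso} for the block. The coefficients
\eqref{fibre} satisfy $|y_v|\le L\sqrt{n_b}\,c_v$. So \eqref{spread} holds with
$\rho=\sqrt{n_b}$ and $K=3L$. If $n_*$ is small, Lemma~\ref{step} applies with
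$\nu=\mu_\varphi$, $p=p_b$ and $F=F_{b-1}(\varphi)/\sqrt{n_b}$ (it is trivial
on fibres where $D=0$). Multiply by $n_b$ and integrate in $\varphi$ against
$\mu$. By \eqref{cov},
\[
\frac{\|F_b\|_\mu^2}{p_b}+(1+\delta)n_b\Delta_b\ge
\frac{\|F_{b-1}\|_\mu^2}{p_{b-1}}+(1-\delta)\ell_b\,\E\|\widehat{\xi z_b}\|_\mu^2,
\]
where $(\xi z_b)(t)=\xi(u_{v(t)})z_b(t)$. By W1,
\[
\|\widehat{\xi z_b}\|_\mu^2\ge(1-\delta)\|\xi z_b\|_2^2-14\kappa\delta^{-1}\|\xi z_b\|_1^2 .
\]
Here $\E\|\xi z_b\|_2^2=\|z_b\|_2^2\ge\alpha_b/s$. For the $\ell^1$ norm use
\eqref{field}, the bound $\|z_b\|_1^2\le W_b\beta_b$, and \eqref{schur} for the
coefficients $n_b^{-1/2}\sum_{v(t)=v}|z_b(t)|$. If $q$ is large and $n_*$ is
small, they give
\[
\E\|\xi z_b\|_1^2\le\big(3(2/3)^q+5n_b\big)\beta_b\le\delta^3\beta_b/6 .
\]
Since $\ell_b\le1/\delta$ and $\kappa\le1/(es)$, we conclude that
\begin{equation}\label{late}
\frac{\|F_b\|_\mu^2}{p_b}-\frac{\|F_{b-1}\|_\mu^2}{p_{b-1}}\ge
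(1-\delta)^2\frac{\ell_b\alpha_b}s-(1+\delta)n_b\Delta_b-\frac{\delta\beta_b}s .
\end{equation}

\medskip\noindent\emph{Blocks with $n_b>n_*$.}
This is the only place where the energy is used. These blocks, if there are
any, are those with $b\le b_0$ for some $b_0$. By \eqref{abel},
$H_\mu(\Lambda_{b_0})\le3\kappa/n_*$. Let $F=F_{b_0}$, let $f$ be the transform
of $z_{S\cap\Lambda_{b_0}}$, and put $Q=\int\min(|F|,\gamma)^2$. By
\eqref{lower},
\[
\|F\|_\mu^2\ge Q-\gamma\sqrt{6\kappa Q/n_*}\ge(1-\gamma)Q-\gamma/(n_*s).
\]
We have $|F|\le2$ and $\|f\|_4^4\le(L/s)^4E(S)\le L^4\eta/s$. The set
$\{|F|>\gamma\}$ has Haar measure at most $Q/\gamma^2$. Hence
\[
\|f\|_2^2=\int F\bar f\le Q^{1/2}\|f\|_2+2\|f\|_4(Q/\gamma^2)^{3/4}.
\]
Either $Q\ge\|f\|_2^2$, or $Q\le36/s$. In both cases
\[
Q\ge\|f\|_2^2-4L\eta^{1/4}(6/\gamma)^{3/2}/s .
\]
Taking $\gamma$ small and then $\eta$ small, we get
$\|F\|_\mu^2\ge\|f\|_2^2-\delta^2/s$. As $\ell_b\le1/p_{b_0}\le1/\delta$ for
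$b\le b_0$, this gives
\begin{equation}\label{early}
\frac{\|F_{b_0}\|_\mu^2}{p_{b_0}}\ge\sum_{b\le b_0}\frac{\ell_b\alpha_b}s-\frac\delta s .
\end{equation}

Add \eqref{early} and the inequalities \eqref{late}. The last $F_b$ is
$\hat z$ and the last $p_b$ is $\delta$. By \eqref{abel},
\[
\frac s\delta\|\hat z\|_\mu^2\ge(1-\delta)^2\sum_b\ell_b\alpha_b
-(1+\delta)\frac{e+2\delta}{e+\varepsilon}-38\delta .
\]
Consider the step function equal to $\alpha_b/\beta_b$ on $[p_b,p_{b-1}]$. It
takes values in $[0,1]$ and has integral $(1+2\delta)\alpha$. Its integral
against $dp/p$ is $(1+2\delta)\sum\ell_b\alpha_b$. Such an integral is smallest
when the mass lies at the right end of $[\delta,p_0]$. Therefore
\[
(1+2\delta)\sum_b\ell_b\alpha_b\ge
\log\Big(1+\frac{(1+2\delta)\alpha}{\delta+(1+2\delta)(1+\delta)/(e-1)}\Big)\ge1-O(\delta).
\]
It follows that
$s\|\hat z\|_\mu^2\ge\delta\big(\varepsilon/(e+\varepsilon)-O(\delta)\big)$,
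with an absolute implied constant. Take $\delta$ small, and decrease $\eta$ if
necessary. We have proved the following.

\stmt{W2}{For each $\varepsilon>0$ there is $\eta>0$ with this property. If
(iii) holds with $\kappa=1/((e+\varepsilon)s)$, then \eqref{cone} and
$E(S)\le\eta s^3$ imply $\|\hat z\|_\mu^2\ge\eta/s$.}

Under \eqref{cone} we have $\|z\|_2\ge s^{-1/2}$ and $\|z\|_1\le2$. So W1 gives
at once a companion statement with no condition on the energy.

\stmt{W$'$2}{If (iii) holds with $\kappa=1/(55s)$, then \eqref{cone} implies
$\|\hat z\|_\mu^2\ge\eta/s$, where $\eta=(1-2c_0/\sqrt{55})^2>0$.}

\subsection*{Random choice of $\Omega$, variants W3 and W$'$3}

Take $\kappa,\eta$ and the class of allowed supports from either W2 or W$'$2.
Suppose that $m\kappa\ge C\log N$. Draw $\omega_1,\dots,\omega_m$ independently
and uniformly in $\hat G$. The set of values drawn can be completed at random
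to a uniform set of $m$ frequencies, and (ii) is monotone in $\Omega$. So it is
enough to treat this model.

\medskip\noindent\emph{Reduction to finitely many types.}
Suppose that (ii) fails for an allowed $S$. Then some $z$ satisfies
\eqref{cone} on $G$, and $\hat z(\omega_j)=0$ for all $j$. Put
$M=\lceil13s/\eta\rceil$. We use Maurey's empirical method, as in \cite{RV}.
The function $z_{G\setminus S}$ is the mean of a random point mass of modulus
at most $1$, located off $S$. Replace it by an average of $M$ independent
copies. For some outcome, the mean square error on the $\omega_j$ is at most
$1/M$.

The resulting signal is carried by distinct points $t_1,\dots,t_k$, with
$k\le s+M$ and $S=\{t_1,\dots,t_{s'}\}$. Round its coefficients to a fixed
$M^{-1/2}$-net, in $\ell^1$, of the set
\[
\Big\{\zeta\in\mathbb C^k:\ \sum_{i\le s'}|\zeta_i|=1\ge\sum_{i>s'}|\zeta_i|\Big\}.
\]
The net can be taken inside this set, with at most $(1+4\sqrt M)^{2k}$ points.
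We obtain
\begin{equation}\label{small}
\frac1m\sum_j\Big|\sum_i\zeta_i\chi_{t_i}(\omega_j)\Big|^2\le\frac4M .
\end{equation}
Let $R\subset\Z^k$ be generated by the integer vectors $n\in[-M,M]^k$ such that
$\sum n_it_i=0$ in $G$. Call $(k,s',\zeta,R)$ the \emph{type}.

Consider any subgroup of $\Z^k$ generated by vectors of $[-M,M]^k$. By
Hadamard's inequality, a maximal independent family of these generators spans a
lattice of index at most $(kM)^k$ in its saturation. Each further generator
that enlarges the lattice at least halves the index. So $k+k\log_2(kM)$
generators suffice. The number of such subgroups, and hence the number of
types, is therefore $\exp O(s^2\log^2(2s))$, with a constant depending only on
$\eta$. We also see that the torsion subgroup of $\Z^k/R$ has order at most
$(kM)^k$.

\medskip\noindent\emph{Test functions for one type.}
Fix a type that can occur. Put $\Gamma=\Z^k/R$, with generators
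$\tau_1,\dots,\tau_k$, and put $z'=\sum\zeta_i1_{\{\tau_i\}}$. The $\tau_i$ are
distinct, and the energy of $\{\tau_1,\dots,\tau_{s'}\}$ is at most $E(S)$. So
W2, or W$'$2, applies to $z'$.

Let $\Pi\subset\Gamma$ be the image of $\Z^k\cap[-M,M]^k$. Let $\mathcal L$ be
the family of subgroups generated by subsets of $\Pi$; its size is again
$\exp O(s^2\log^2(2s))$. Write $r_\Lambda=\max(1,\rk\Lambda)$. Let $\mathcal P$
be the compact convex set of probability measures on $\hat\Gamma$ with spectrum
in $\Pi$. For $\nu\in\mathcal P$, the entropy $H_\nu(\Lambda)$ depends only on
$\Lambda\cap\Pi$. So (iii) needs checking only on $\mathcal L$. Since
$12/M<\eta/s$, the compact convex sets
\[
\mathcal B=\{\nu\in\mathcal P:\|\hat z'\|_\nu^2\le12/M\},\qquad
\mathcal C_\Lambda=\{\nu\in\mathcal P:H_\nu(\Lambda)\le\kappa r_\Lambda\}\quad(\Lambda\in\mathcal L)
\]
have empty intersection.

Fix $\Lambda\in\mathcal L$. On the intersection of the other sets we have
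$H_\nu(\Lambda)>\kappa r_\Lambda$. The expression in \eqref{gibbs} is affine in
$\nu$ and concave in $P$. By the minimax theorem there is one continuous
function $P_\Lambda$ on $\hat\Lambda$, with $\int e^{P_\Lambda}=1$, such that
$\nu(P_\Lambda)>\kappa r_\Lambda$ on that whole intersection. Replace
$\mathcal C_\Lambda$ by $\{\nu\in\mathcal P:\nu(P_\Lambda)\le\kappa r_\Lambda\}$.
The total intersection stays empty, so we can do this for each $\Lambda$ in
turn. We obtain functions $P_\Lambda$, depending only on the type, such that
\begin{equation}\label{test}
\text{every }\nu\in\mathcal B\text{ satisfies }\nu(P_\Lambda)>\kappa r_\Lambda
\text{ for some }\Lambda\in\mathcal L .
\end{equation}

\medskip\noindent\emph{The probability estimate.}
Let $p$ be the image in $\Gamma$ of the uniform distribution on
$\{1,\dots,M\}^k$, and put $\Theta=|\sum_t\sqrt{p(t)}\,\chi_t|^2$. This is an
even probability density with spectrum in $\Pi$. Its coefficient at
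$\tau_i-\tau_j$ lies in $[1-2/M,1]$, because $\sqrt{pp'}\ge\min(p,p')$.

A tuple $(t_i)$ of our type defines a homomorphism $\pi:\Gamma\to G$ with
$\pi(\tau_i)=t_i$ and $\Pi\cap\ker\pi=\{0\}$. Let $\pi^*$ be the dual map. Let
$\nu$ be the empirical measure of the points $\pi^*\omega_j$, convolved with
$\Theta$. The convolution changes the mean of $|\hat z'|^2$ by at most
$2\|\zeta\|_1^2/M\le8/M$. So \eqref{small} implies $\nu\in\mathcal B$. By
\eqref{test}, for some $\Lambda\in\mathcal L$,
\begin{equation}\label{event}
\sum_{j=1}^m(P_\Lambda*\Theta)(\pi^*\omega_j)>m\kappa r_\Lambda\ge Cr_\Lambda\log N .
\end{equation}
By Jensen's inequality, $e^{P_\Lambda*\Theta}\le e^{P_\Lambda}*\Theta$. The
right side has Haar mean $1$ and spectrum in $\Pi$. Since
$\Pi\cap\ker\pi=\{0\}$, its mean on $\pi^*\hat G$ is also $1$. By Markov's
inequality, \eqref{event} has probability at most $N^{-Cr_\Lambda}$ for each
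fixed $\pi$.

The event \eqref{event} depends on $\pi$ only through its restriction to
$\Lambda$. Because $G$ is cyclic, there are at most $(kM)^kN^{\rk\Lambda}$
homomorphisms $\Lambda\to G$. Each $\Lambda$ thus contributes at most
$(kM)^kN^{1-C}$. Summing over $\mathcal L$ and over the types proves (a)
and (c).

\stmt{W3}{If $C\ge1$ and $m\ge(e+\varepsilon)Cs\log N$, the probability that
(ii) fails for some $S$ with $|S|\le s$ and $E(S)\le\eta s^3$ is at most
$\exp(As^2\log^2(2s))N^{1-C}$. Here $\eta$ and $A$ depend only on $\varepsilon$.}

\stmt{W$'$3}{If $C\ge1$ and $m\ge55Cs\log N$, the same bound holds, with an
absolute $A$, for the probability that (ii) fails for some $S$ with $|S|\le s$.}

\subsection*{The converse, variant W4}

Put $\kappa=1/((e-\varepsilon)s)$. By monotonicity we may take
$m=\lfloor\kappa^{-1}\log N\rfloor$. We may again draw the $\omega_j$
independently, since they are distinct with probability tending to $1$. We
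construct a measure of small entropy on which a bad polynomial nearly vanishes.
We then find this configuration in $\Z_N$, and finally correct the small error.

\medskip\noindent\emph{The measure.}
Choose $0<\gamma<1$, depending only on $\varepsilon$, such that
$\kappa_1:=(1+\gamma)^3/(es)<\kappa$. Let $Y$ be a standard complex Gaussian
variable, with $\E|Y|^2=1$. The function $h(Y)=e\exp(-(e-1)|Y|^2)$ satisfies
\[
\E h=1,\qquad\E(h\log h)=\E(h|Y|^2)=1/e .
\]
Truncate and renormalize $h$ to make it continuous, radial and compactly
supported, keeping the last two means below $(1+\gamma)/e$.

On $\T^s$ put $f=s^{-1}\sum_je^{2\pi i\theta_j}$. Let $\mu_1$ have density
proportional to $h(\sqrt s f)$, so that $f=O(s^{-1/2})$ on its support. Given
$\theta$, take $\varphi_1,\dots,\varphi_M\in\T$ independent, with density
\[
1-2(1+\gamma)\re(\bar fe^{2\pi i\varphi}).
\]
For large $s$ this density is positive, and its entropy is
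$(1+\gamma)^2|f|^2(1+O(s^{-1/2}))$. Let $\tau$ be the $\mu_1$-mean of this
entropy. By the central limit theorem, for $s\ge s_0(\varepsilon)$,
\[
H(\mu_1)<\kappa_1(s-1),\qquad\tau<\kappa_1 .
\]
Fix such an $s$. Let $\mu$ be the law of $(\theta,\varphi)$ on $\T^d$, where
$d=s+M$. The conditional mean of $e^{2\pi i\varphi_j}$ is $-(1+\gamma)f$. So
the polynomial
\begin{equation}\label{bad}
Z=\frac1s\sum_{j\le s}e^{2\pi i\theta_j}+\frac1{(1+\gamma)M}\sum_{j\le M}e^{2\pi i\varphi_j}
\end{equation}
satisfies $\|Z\|_\mu^2\le1/M$.

We claim that, for large $M$, $H_\mu(\Lambda)\le\kappa_1\rk\Lambda$ for all
$\Lambda\subset\Z^d$. For a function $g$, let $g_\Lambda$ be its average over
the annihilator of $\Lambda$, which keeps the part of its Fourier series
indexed by $\Lambda$. If $g$ is the density of $\mu$, then
$H_\mu(\Lambda)=\int g_\Lambda\log g_\Lambda$. The set of subgroups of $\Z^d$
is compact for pointwise convergence. On it $g_\Lambda$ is uniformly bounded
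and continuous in $L^2$, and the rank is lower semicontinuous. Hence
$\Psi(\Lambda)=H_\mu(\Lambda)-\kappa_1\rk\Lambda$ attains its maximum.

Under Haar measure, the projections to $\hat\Lambda$ and $\hat\Lambda'$ are
independent given the projection to the dual of $\Lambda\cap\Lambda'$. So
$g_\Lambda g_{\Lambda'}/g_{\Lambda\cap\Lambda'}$ is a probability density. The
entropy of $g_{\Lambda+\Lambda'}$ relative to it is nonnegative, which means
\[
\Psi(\Lambda+\Lambda')+\Psi(\Lambda\cap\Lambda')\ge\Psi(\Lambda)+\Psi(\Lambda').
\]
Thus a sum of maximizers is a maximizer. So is the saturation of a maximizer.
A saturated maximizer $\Lambda$ of largest rank is therefore invariant under
permutations of the $\theta_j$ and of the $\varphi_j$.

Let $V_\theta,V_\varphi$ be the spaces of vectors with sum zero in the two
groups of coordinates. They are inequivalent irreducible representations, and
their complement is spanned by two fixed vectors $1_\theta,1_\varphi$. So the
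span of $\Lambda$ either contains or is orthogonal to each of
$V_\theta,V_\varphi$. Note also that, given $\theta$, the density of
$\sum\varphi_j$ tends uniformly to $1$ as $M\to\infty$. If $\Lambda\ne0$, there
are three cases.
\begin{itemize}
\item The span contains $V_\varphi$. Then $\rk\Lambda\ge M-1$ and
$H_\mu(\Lambda)\le H(\mu_1)+M\tau$.
\item The span contains $V_\theta$ but not $V_\varphi$. Then
$\rk\Lambda\ge s-1$ and $H_\mu(\Lambda)\le H(\mu_1)+o(1)$.
\item The span lies in that of $1_\theta,1_\varphi$. Since $h$ is radial,
$\sum\theta_j$ is uniform, and so $H_\mu(\Lambda)=o(1)$.
\end{itemize}
In each case $\Psi(\Lambda)\le0$ for large $M$. This proves the claim.

Condition $\mu$ on the event $|Z|\le\gamma/(200s)$, whose probability $1-p$
tends to $1$ as $M\to\infty$. By the entropy inequality for a mixture of two
measures, the new entropy of $\Lambda$ is at most
\[
\big(H_\mu(\Lambda)-p\log p-(1-p)\log(1-p)\big)/(1-p).
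\]
Fix $M$ large. Then convolve with a smooth density of small support, which
increases no entropy. We obtain a smooth density, again called $g$, and a
number $\kappa_0<\kappa$, such that
\begin{equation}\label{model}
|Z|<\frac\gamma{100s}\ \text{ where }g>0,\qquad
\int g_\Lambda\log g_\Lambda\le\kappa_0\rk\Lambda\quad(\Lambda\subset\Z^d).
\end{equation}

\medskip\noindent\emph{Realization in $\Z_N$.}
We use a second moment argument, parallel to the one for linear codes in
\cite{MR}. Now $g$ is fixed and $N\to\infty$. Call $t\in\Z_N^d$ \emph{free} if
$n\cdot t\ne0$ for all nonzero integer vectors $n\in[-m,m]^d$. All but
$m^{O(1)}N^{d-1}$ tuples are free. Let $\mathcal L$ be the family of nonzero
saturated subgroups of $\Z^d$ whose span is generated by such vectors. It has
$m^{O(1)}$ members. Choose $\delta>0$ with $\kappa_2:=\kappa_0+3\delta<\kappa$.

The functions $g$, $g\log(g_\Lambda+\delta)$ and $g/(g_\Lambda+\delta)$ have
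derivatives of each order bounded uniformly in $\Lambda$. So the moduli of
their Fourier coefficients have sum $O(1)$, and sum $O(m^{-2})$ outside
$[-m,m]^d$. For free $t$, their means over the points $\omega t/N$,
$\omega\in\Z_N$, therefore equal their Haar means up to $O(m^{-2})$.

For free $t$, put $U_t=\prod_jg(\omega_jt/N)$ if
\begin{equation}\label{typ}
\prod_j(g_\Lambda+\delta)(\omega_jt/N)\le e^{m\kappa_2\rk\Lambda}
\quad\text{for all }\Lambda\in\mathcal L,
\end{equation}
and put $U_t=0$ otherwise. Tilt the law of each $\omega_j$ by $g(\omega t/N)$.
The variables $\log(g_\Lambda+\delta)(\omega_jt/N)$ are then independent and
bounded. By \eqref{model} their mean is at most
$\kappa_0\rk\Lambda+\delta+o(1)$. By Hoeffding's inequality, \eqref{typ} has
tilted probability $1-o(1)$. Hence $\E U_t=1+o(1)$, uniformly in $t$.

Let $t,t'$ be free. Consider the integer vectors $n\in[-m,m]^d$ for which
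$n\cdot t+n'\cdot t'=0$ for some integer vector $n'\in[-m,m]^d$. Let $\Lambda$
be the saturated subgroup that they span, and let $r$ be its rank. Put
$\phi=g/(g_\Lambda+\delta)$ if $r\ge1$, and $\phi=g$ if $r=0$. In both cases
$\phi_\Lambda\le1$. Expanding in Fourier series gives
\[
\E_\omega\,\phi(\omega t/N)g(\omega t'/N)
=\E_\omega\,\phi_\Lambda(\omega t/N)g(\omega t'/N)+O(m^{-2})\le1+O(m^{-2}).
\]
By \eqref{typ} it follows that $\E U_tU_{t'}\le(1+o(1))e^{m\kappa_2r}$.

There are at most $m^{O(1)}N^{2d-r}$ pairs of rank $r$. Indeed, once $t'$ and
$r$ pairs $(n,n')$ with independent $n$ are fixed, $t$ solves $r$ congruences
whose matrix has a nonzero $r\times r$ minor of size $m^{O(1)}$. Since
$e^{m\kappa_2}\le N^{\kappa_2/\kappa}$, the pairs with $r\ge1$ contribute
$o(N^{2d})$ to the second moment of $\sum_tU_t$. This sum thus has mean
$(1+o(1))N^d$ and variance $o(N^{2d})$, so it is positive with probability
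tending to $1$.

Take a free $t$ with $U_t>0$. Place the coefficients of \eqref{bad} at the
distinct points $t_1,\dots,t_d$, and let $S=\{t_1,\dots,t_s\}$. Freeness gives
$E(S)=2s^2-s$. By \eqref{model}, the resulting function $z$ satisfies
\begin{equation}\label{almost}
\|z_S\|_1-\|z_{G\setminus S}\|_1=\frac\gamma{1+\gamma}>\frac\gamma2,\qquad
\max_j|\hat z(\omega_j)|<\frac\gamma{100s}.
\end{equation}

\medskip\noindent\emph{The correction.}
Put $a=1/(12s)$. For $|\lambda_j|\le1$ consider the Riesz product
\[
y(t)=\frac1{aN}\prod_j\Big(1+2a\re\big(\lambda_j\overline{\chi_t(\omega_j)}\big)\Big)\ge0
\qquad(t\in G).
\]
Consider the equalities $\sum\epsilon_j\omega_j=\omega$, with
$\epsilon_j\in\{0,\pm1\}$ and $\omega\in\{0,\omega_1,\dots,\omega_m\}$, that
are not identities. Give each the weight $a^{\sum|\epsilon_j|}$. Each holds
with probability at most $2/N$. So the expected total weight of those that hold
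is at most
\[
2(m+1)(1+2a)^m/N\le2(m+1)/\sqrt N .
\]
With probability tending to $1$ this total weight is at most $a/2$. Then, for
every choice of the $\lambda_j$, we have $\|y\|_1=\hat y(0)\le2/a$ and
$|\hat y(\omega_j)-\lambda_j|\le1/2$. By iteration, any data of modulus at most
$1$ on $\Omega$ extend to a function of norm at most $4/a=48s$ in $A(\hat G)$.

So we can make $\hat z$ vanish on $\Omega$ by changing $z$ by less than
$\gamma/2$ in $\ell^1$. By \eqref{almost}, the corrected function
violates (ii). This is the last variant, and it proves (b).

\stmt{W4}{Fix $s\ge s_0(\varepsilon)$ and let $m\le(e-\varepsilon)s\log N$.
With probability tending to $1$ as $N\to\infty$, property (ii) fails for some
set $S$ with $|S|=s$ and $E(S)=2s^2-s$.}

We do not know whether the condition on the energy can be removed from W3.

\end{document}
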